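# From Disjoint Routes to Optimal Recovery: A Sharp Menger Theorem under Hop and Latency Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant routes let a connector graph recover from corrupted edges. CertBind certifies this redundancy with edge-disjoint routes, and Menger's theorem makes that certificate optimal when routes may be arbitrarily long. Under a hop or latency limit, overlapping routes can do better. We determine exactly how much better. If routes have at most $h$ hops and at most $\nu$ of them are pairwise edge-disjoint, then $\lceil h/3\rceil\nu$ edges meet every route. Consequently, $\bigl\lceil\lceil h/3\rceil\nu/2\bigr\rceil$ corrupted edges defeat every route family and every decoder. Both bounds are attained for every $h$ and $\nu$. For real latencies, with $h$ the number of fastest edges that fit within the limit, the sharp factor is $\lceil h/2\rceil$. The node version settles a problem of Lovász, Neumann-Lara, and Plummer from 1978. For paths of length at most $L$, the largest ratio of a minimum separator to a maximum disjoint family is exactly $\lfloor (L+1)/3\rfloor$, where their upper bound was $\lfloor L/2\rfloor$. All the upper bounds follow from one application of Kakutani's fixed-point theorem.

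## 1 Introduction

A graph of frozen encoders and connectors can offer many routes between two representation spaces. CertBind (Cao et al., 2026) replaces a flagged connector by the coordinate median of such routes. The median is reliable while the number of corrupted edges is below the majority path-transversal budget $\kappa_{1/2}$. Cao et al. propose maximizing this budget under constraints that include hop and latency limits. Their structural certificate is a family of $\nu$ edge-disjoint routes, whose budget is $\lceil\nu/2\rceil$.

A small graph shows that this certificate can miss real robustness. Put five stages in series, each offering one single-hop connector and three two-hop detours, and allow seven hops. Any two routes share an edge, so the certificate tolerates no corruption. Yet no two edges meet every route, and a suitable decoder survives any one corrupted edge.

How large can this advantage become? The answer is governed by the ratio between the smallest set meeting all short paths and the largest family of disjoint short paths. That ratio has been studied since Lovász, Neumann-Lara, and Plummer (1978). To our knowledge, the leading constant in their upper bound has not been improved.

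This paper makes three contributions.

1. **An exact Menger theorem for bounded length.** The worst ratio is $\lceil h/3\rceil$ for edges under a limit of $h$ hops. It is $\lfloor(L+1)/3\rfloor$ for nodes under a limit of $L$ hops. Both statements hold in directed and undirected graphs, for every number of disjoint paths.
2. **An exact counterpart for real latencies.** If every edge has latency at least $1$ and the limit is $\Lambda$, the ratio is at most $\lceil\lfloor\Lambda\rfloor/2\rceil$. Equality occurs for every nonintegral $\Lambda>1$.
3. **A ceiling on recovery.** These ratios give the largest possible improvement of the disjoint-route certificate over all route families and all decoders. On the extremal graphs, the budget of every median stays bounded as the limit grows, while the optimal budget grows linearly.

The upper bounds are the new part of these results. The matching examples are chains of a known type. Table 1 summarizes the ratios.

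| Limit | Failing objects | Best earlier upper bound known to us | Exact ratio |
|---|---|---|---|
| $h$ hops | edges | $\lceil h/2\rceil$ | $\lceil h/3\rceil$ |
| $L$ hops | internal nodes | $\lfloor L/2\rfloor$ | $\lfloor (L+1)/3\rfloor$ |
| latency $\Lambda\in(h,h+1)$ | edges | $h$ | $\lceil h/2\rceil$ |

*Table 1: Worst ratio of a minimum cut to a maximum disjoint family. The first two earlier bounds come from the argument of Lovász, Neumann-Lara, and Plummer. The third comes from deleting a maximal disjoint family.*

## 2 Related Work

**Menger theorems for short paths.** Lovász, Neumann-Lara, and Plummer (1978) proved that the node ratio is $1$ for $L\le4$ and at most $\lfloor L/2\rfloor$ in general. They conjectured growth of order $\sqrt L$. Boyles and Exoo (1982) refuted this with examples of ratio about $L/4$. We recall the lower bound $\lfloor(L+1)/3\rfloor$ as due to Chung (1984), although we have not rechecked that source. Exoo (1983) and Ben-Ameur (2000) study edge versions.

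**Length-bounded flows and cuts.** Baier et al. (2010) and Mahjoub and McCormick (2010) give approximation algorithms and integrality gaps. Chains of fast edges and slow detours, which we use in Section 6, appear in this literature as gap instances. Chlamtáč and Kolman (2020) efficiently find a node cut within a factor $(11/25)L+O(1)$ of the maximum *fractional* packing. Such a bound does not supply disjoint paths. Our bound has a smaller constant and holds against the integral packing, but its proof is existential.

**Dynamic flows and fixed points.** Our schedules are modeled on the dual potentials for maximal dynamic flows of Ford and Fulkerson (1958). Topological proofs of packing and covering bounds have precedents in Kaiser (1997) and Aharoni and Haxell (2000). The ingredient added here is a one-unit bonus on unused vertices, chosen in equilibrium with the flow.

**Recovery from corrupted routes.** Reliable communication against $b$ faults typically requires every cut of the available paths to exceed $2b$. Maurer, Tixeuil, and Défago (2014) prove such a characterization in dynamic networks, where Menger's theorem also fails. Proposition 1 adapts this standard argument to the model of Cao et al. (2026).

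## 3 Setting, Threat Model, and Budget Semantics

Let $G$ be a finite loopless directed graph with distinct nodes $s$ and $t$. Parallel edges are allowed, and any flagged connector has already been removed. Each edge has a latency $\lambda(e)\ge1$. Fix a limit $\Lambda\ge1$ and put $h=\lfloor\Lambda\rfloor$.

A *route* is an $s$–$t$ path of total latency at most $\Lambda$. We assume that one exists. A hop limit is the case $\lambda\equiv1$ and $\Lambda=h$. Write $\nu$ for the maximum number of pairwise edge-disjoint routes. Write $\tau$ for the minimum number of edges meeting every route.

**Path-output model.** A planner declares a nonempty family $\mathcal P$ of routes. An adversary picks a target $y^*\in\mathbb R^d$ and a set $F$ of at most $b$ edges. Each declared route $p$ avoiding $F$ returns a vector $y_p$ with $\|y_p-y^*\|_\infty\le\varepsilon$. The other routes return arbitrary vectors. A decoder sees these outputs and knows $\mathcal P$, $b$, and $\varepsilon$. It *survives* $b$ corruptions if its worst-case error is finite.

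**Three budgets.** The disjoint-route budget is $\lceil\nu/2\rceil$. The best median budget is $\kappa=\max_{\mathcal P}\kappa_{1/2}(\mathcal P)$, where $\kappa_{1/2}(\mathcal P)$ is the least number of edges meeting at least half of $\mathcal P$. The optimal budget $\beta$ is the least $b$ that no decoder survives with any family.

A maximum disjoint family has $\kappa_{1/2}=\lceil\nu/2\rceil$. The median survives whenever a strict majority of routes is clean. Hence

$$
\lceil\nu/2\rceil\le\kappa\le\beta. \tag{1}
$$

**Proposition 1 (Cut condition).** *We have $\beta=\lceil\tau/2\rceil$. If $2b<\tau$, some decoder has $\ell_\infty$ error at most $\varepsilon$.*

**Proof.** Suppose $2b<\tau$, and declare all routes. Call $y$ *consistent* if there is a set of at most $b$ edges such that every route avoiding it returns a vector within $\varepsilon$ of $y$. The target is consistent. For two consistent points, some route avoids both edge sets, so the points are within $2\varepsilon$ of each other. The center of the smallest coordinate box containing the consistent points is therefore within $\varepsilon$ of $y^*$.

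Suppose $\tau\le2b$. Split a minimum cut into sets $F_0$ and $F_1$ of size at most $b$, and fix any vector $y$. Let routes meeting $F_0$ return $y$, and let all others return $0$. These outputs can arise from target $0$ with corrupted set $F_0$. They can also arise from target $y$ with corrupted set $F_1$. Every decoder has error at least $\|y\|_\infty/2$ in one of the two cases, and $y$ is arbitrary. ∎

The error $\varepsilon$ equals the median's guarantee, so the larger budget costs no accuracy. It remains to compare $\tau$ with $\nu$.

**Vertex formulation.** One formulation covers both edge and node failures. Let $D$ be a finite loopless digraph on a vertex set $U$, with subsets $A,B\subseteq U$ and vertex latencies $\lambda:U\to[1,\infty)$. An *$A$–$B$ path* starts in $A$ and ends in $B$, and may consist of one vertex. Its latency is the sum of its vertex latencies. It is *short* if this sum is at most $\Lambda$. Sections 4 and 5 work in this formulation.

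## 4 Node-Scale Schedules from a Fixed Point

At the node scale, we assign a time to each vertex and find disjoint paths that keep to these times.

Add a sink $\omega$ to $D$, with an arc from each vertex of $B$ to $\omega$. Since there are finitely many paths, we can choose a horizon $T$ such that

$$
\Lambda<T<h+1,\qquad\text{and no $A$–$B$ path has latency in }(\Lambda,T]. \tag{2}
$$

A *schedule* is a map $\phi:U\cup\{\omega\}\to[0,T]$ with $\phi=0$ on $A$ and $\phi(\omega)=T$. The *slack* of an arc $uz$ is

$$
\sigma(uz)=\phi(z)-\phi(u)-\lambda(u).
$$

The arc is *timely* if $\sigma(uz)\ge0$, and *early* if $\sigma(uz)>0$.

A family of *lanes* is a possibly empty family of paths from $A$ to $\omega$ that are vertex-disjoint except at $\omega$. For a vertex $u\ne\omega$ on a lane, $u^+$ denotes its successor on that lane.

**Theorem 1 (Equilibrium schedule).** *There are a schedule $\phi$, a function $\psi$ with $\phi\le\psi\le\phi+1$, and a family of lanes with the following properties.*

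1. *Every arc of every lane is timely.*
2. *If $v=\omega$ or $v$ lies on no lane, then $\psi(v)=\phi(v)+1$.*
3. *If $uz$ is an early arc, then $u$ lies on a lane, $\psi(u)=\phi(u)$, and $\psi(u^+)\ge\psi(z)$.*

**Proof idea.** Every short path beats the horizon, so it contains an early arc. In the classical dynamic-flow dual with integer times, the tail of such an arc occupies at least two time units on its lane. This gives a factor of about $h/2$. The head supplies a third unit if it also lies on a lane, but it may be unused. The bonus $\psi-\phi$ makes an unused head look one unit later, so the lane of the tail supplies the missing unit. The bonuses depend on the lanes and the lanes depend on the bonuses. A fixed point resolves this dependence.

**Proof.** We use two classical results.

- *Kakutani (1941).* Let $K$ be a nonempty compact convex subset of a Euclidean space. If $\Gamma$ assigns a nonempty convex subset of $K$ to each point of $K$ and has a closed graph, then $x\in\Gamma(x)$ for some $x$.
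- *Flow integrality (Ford and Fulkerson, 1962).* A feasible network flow problem with integer lower and upper bounds has an integer solution.

*Step 1: the state space.* Let $K$ consist of all triples $(\phi,a,g)$ of the following kind. The map $\phi$ is a schedule, and $a\in[0,1]^U$ is a vector of bonuses. The function $g$ is nonnegative on arcs and satisfies $\operatorname{out}_g(u)\le1$ for every $u\in U$. Here $\operatorname{out}_g(u)$ and $\operatorname{in}_g(u)$ are the sums of $g$ over the arcs leaving and entering $u$. Flow conservation is not imposed. The set $K$ is a nonempty polytope.

For a point of $K$, put $a(\omega)=1$ and $\psi=\phi+a$. Let $\eta(u)$ be the largest slack of an early arc leaving $u$, or $0$ if there is none. This is a continuous function of $\phi$. Call an arc $uz$ *preferred* if it is timely and $\psi(z)\ge\psi(z')$ for every early arc $uz'$.

*Step 2: the correspondence.* Let $\Gamma(\phi,a,g)$ be the set of all $(\phi',a',g')\in K$ obeying the following rules, for every $u\in U$ and every arc $uz$.

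| Rule | If $(\phi,a,g)$ satisfies | then require |
|---|---|---|
| R1 | $uz$ is not preferred | $g'(uz)=0$ |
| R2 | $\eta(u)>0$ | $\operatorname{out}_{g'}(u)=1$ |
| R3 | $\operatorname{out}_g(u)+\eta(u)<1$ | $a'(u)=1$ |
| R4 | $\operatorname{out}_g(u)+\eta(u)>1$ | $a'(u)=0$ |
| R5 | $u\notin A$ and $\operatorname{out}_g(u)>\operatorname{in}_g(u)$ | $\phi'(u)=T$ |
| R6 | $u\notin A$ and $\operatorname{out}_g(u)<\operatorname{in}_g(u)$ | $\phi'(u)=0$ |

These requirements can be met simultaneously. If $\eta(u)>0$, an early arc $uz$ with the largest $\psi(z)$ is preferred, so R1 and R2 are compatible. Rules R3 and R4 never apply to the same vertex, and neither do R5 and R6. Each requirement is a linear equation, so $\Gamma(\phi,a,g)$ is convex.

Each condition in the middle column defines a relatively open subset of $K$. For R1, the condition says that $\sigma(uz)<0$, or that some arc $uz'$ has $\sigma(uz')>0$ and $\psi(z')>\psi(z)$. The other conditions are strict inequalities between continuous functions. Thus a rule that applies at the limit of a convergent sequence applies to all late terms, and its equation passes to the limit. So $\Gamma$ has a closed graph. Kakutani's theorem gives a fixed point $(\phi,a,g)$.

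*Step 3: conservation.* By R1, the function $g$ is supported on preferred arcs, which are timely. No timely arc leaves a vertex with $\phi=T$. No timely arc enters a vertex with $\phi=0$.

Let $u\in U\setminus A$. If $\operatorname{out}_g(u)>\operatorname{in}_g(u)$, then R5 gives $\phi(u)=T$. This forces $\operatorname{out}_g(u)=0$, a contradiction. If $\operatorname{out}_g(u)<\operatorname{in}_g(u)$, then R6 gives $\phi(u)=0$. This forces $\operatorname{in}_g(u)=0$, again a contradiction.

Vertices of $A$ have no inflow, since $\phi=0$ there. Hence $g$ is a flow from $A$ to $\omega$ that sends at most one unit through each vertex of $U$.

*Step 4: the lanes.* Let $W=\{u\in U:\operatorname{out}_g(u)=1\}$. Consider flows from $A$ to $\omega$ on preferred arcs, with throughput at most $1$ on $U$ and exactly $1$ on $W$. After each vertex is split into an arc, this is a network flow problem with integer bounds. The flow $g$ is feasible, so an integer solution exists.

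The preferred arcs form an acyclic graph, because $\phi$ strictly increases along them. The integer solution is therefore a family of lanes that uses only preferred arcs and covers $W$. This proves property 1.

Suppose $v\in U$ lies on no lane. Then $\operatorname{out}_g(v)<1$, so R2 forces $\eta(v)=0$. Now R3 gives $a(v)=1$. Together with $a(\omega)=1$, this proves property 2.

Suppose $uz$ is early. Then $\eta(u)>0$, so R2 puts $u$ in $W$ and hence on a lane. Rule R4 gives $a(u)=0$. The lane arc $uu^+$ is preferred, so $\psi(u^+)\ge\psi(z)$. This proves property 3. ∎

## 5 Path-Scale Cuts from Disjoint Lanes

With the schedule fixed, the vertices of each lane occupy consecutive time intervals. Cutting every lane at a few common times meets every short path.

**Theorem 2 (Packing and covering short paths).** *There are a family of vertex-disjoint short $A$–$B$ paths and a set $S\subseteq U$ meeting every short $A$–$B$ path such that*

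1. *$S$ consists of at most $\lceil h/2\rceil$ vertices from each path of the family;*
2. *if all latencies are integers, $S$ consists of at most $\lceil h/3\rceil$ vertices from each path of the family.*

**Proof.** Take $\phi$, $\psi$, and the lanes from Theorem 1. For an $A$–$B$ path $Q$ extended to $\omega$, the slacks telescope:

$$
\sum_{uz}\sigma(uz)=T-\lambda(Q). \tag{3}
$$

Each lane, with $\omega$ removed, therefore has latency at most $T$. By (2), it is short. These paths form the required family.

*Intervals.* For a lane vertex $v\ne\omega$, define

$$
I(v)=[\psi(v),\psi(v^+)).
$$

Put $I(v)=\varnothing$ for all other vertices, including $\omega$. Since lane arcs are timely and $\lambda\ge1$,

$$
\psi(v^+)\ge\phi(v^+)\ge\phi(v)+1\ge\psi(v). \tag{4}
$$

So the intervals on any one lane are pairwise disjoint.

Every vertex $z$ satisfies $I(z)\supseteq[\psi(z),\phi(z)+1)$. For a lane vertex other than $\omega$, this follows from (4). For any other vertex, the right side is empty by property 2.

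If $uz$ is early, property 3 gives $I(u)\supseteq[\phi(u),\psi(z))$. Combining the two inclusions yields

$$
I(u)\cup I(z)\supseteq[\phi(u),\phi(z)+1)\qquad\text{for every early arc }uz. \tag{5}
$$

For a finite set $M$ of times, let

$$
S_M=\{v\in U: I(v)\cap M\ne\varnothing\}.
$$

This set lies on the lanes and has at most $|M|$ vertices on each. By (5), it meets any path with an early arc $uz$ for which $[\phi(u),\phi(z)+1)$ contains a point of $M$. Fix a short path $Q$, extended to $\omega$. We find such an arc in each case.

*Real latencies.* Let $M=\{2,4,6,\dots\}\cap[0,h+1]$, so $|M|=\lceil h/2\rceil$. The sum in (3) is positive, so $Q$ has an early arc $uz$. Then

$$
\phi(z)+1>\phi(u)+\lambda(u)+1\ge\phi(u)+2.
$$

The interval in (5) thus contains $(\phi(u),\phi(u)+2]$, and hence a positive even integer. That integer is less than $T+1<h+2$, so it belongs to $M$.

*Integer latencies.* Let $M=\{2,5,8,\dots\}\cap[0,h+1]$, so $|M|=\lceil h/3\rceil$. We have $\lceil T\rceil=h+1$ and $\lambda(Q)\le h$. Summing over the arcs of $Q$ gives

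$$
\sum_{uz}\bigl(\lceil\phi(z)\rceil-\lceil\phi(u)\rceil-\lambda(u)\bigr)=h+1-\lambda(Q)\ge1.
$$

The summands are integers, so some arc $uz$ satisfies

$$
\lceil\phi(z)\rceil\ge\lceil\phi(u)\rceil+\lambda(u)+1. \tag{6}
$$

This arc is early, since $\phi(z)>\lceil\phi(z)\rceil-1\ge\phi(u)+\lambda(u)$. The interval in (5) contains every integer from $\lceil\phi(u)\rceil$ to $\lceil\phi(z)\rceil$. By (6), these are at least three consecutive integers in $[0,h+1]$. One of them belongs to $M$.

In both cases $S_M$ meets $Q$, and we take $S=S_M$. ∎

## 6 Graph-Scale Sharpness and the Ceiling on Recovery

We now return to the connector graph and show that both factors are exact.

**Theorem 3 (Sharp Menger theorem under a limit).** *Let $G$ be directed or undirected.*

1. *For integer latencies, and in particular under a hop limit, $\tau\le\lceil h/3\rceil\nu$.*
2. *For real latencies, $\tau\le\lceil h/2\rceil\nu$.*
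3. *For all integers $h,r\ge1$, some graph with unit latencies attains equality in part 1 with $\nu=r$.*
4. *For every nonintegral $\Lambda>1$ and integer $r\ge1$, some graph attains equality in part 2 with $\nu=r$.*

*The graphs in parts 3 and 4 can be chosen with $\kappa\le r$.*

**Proof.** *Upper bounds.* For directed $G$, let $U=E(G)$, with an arc from $e$ to $f$ when the head of $e$ is the tail of $f$. Let $A$ be the edges leaving $s$ and $B$ the edges entering $t$. For undirected $G$, join distinct edges that share an end by arcs in both directions. Let $A$ and $B$ be the edges at $s$ and at $t$.

In either case, every route is a short $A$–$B$ path, and the edges of every short $A$–$B$ path contain a route. The family in Theorem 2 therefore has at most $\nu$ members, and $S$ meets every route. Parts 1 and 2 follow.

*Examples.* Build a chain with nodes $s=x_0,x_1,\dots,x_n=t$. From $x_{i-1}$ to $x_i$, place one *fast* edge of latency $1$ and $q$ edge-disjoint *detours*. The parameters are as follows.

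| Part | $q$ | $n$ | Each detour |
|---|---|---|---|
| 3 | $\lceil h/3\rceil$ | $h-q+1$ | two unit edges through a new node |
| 4 | $\lceil h/2\rceil$ | $h$ | one edge of latency $1+(\Lambda-h)/(q-\tfrac12)$ |

In both cases $n\ge2q-1$, and an $s$–$t$ path is a route exactly when it takes at most $q-1$ detours. Ignoring directions creates no further $s$–$t$ paths.

Every route uses at least $n-q+1>n/2$ fast edges, so any two routes share an edge. Deleting at most $q-1$ edges leaves an intact detour in every stage and removes at most $q-1$ fast edges, so a route survives. Deleting $q$ fast edges destroys all routes. Thus the chain has $\nu=1$ and $\tau=q$. Taking $r$ copies that share only $s$ and $t$ gives $\nu=r$ and $\tau=qr$.

Finally, fix any declared family. Each route uses more than half of the fast edges in its copy. By averaging, each copy has a fast edge meeting at least half of the declared routes in that copy. These $r$ edges meet at least half of the family, so $\kappa\le r$. ∎

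The same theorem determines the ratio for node failures, which is the original form of the problem.

**Corollary 1 (The Lovász–Neumann-Lara–Plummer ratio).** *Let $s,t$ be distinct nonadjacent nodes of a graph or digraph, and let $L\ge2$. Suppose the maximum number of internally disjoint $s$–$t$ paths with at most $L$ edges is $r$. Then at most*

$$
\left\lfloor\frac{L+1}{3}\right\rfloor r
$$

*nodes other than $s$ and $t$ suffice to meet all such paths. This is best possible for every $L$ and $r$.*

**Proof.** Replace each undirected edge by two opposite arcs. Apply Theorem 2 to the graph with $s$ and $t$ removed, using unit latencies and $\Lambda=L-1$. Take $A$ to be the out-neighbors of $s$ and $B$ the in-neighbors of $t$. The bound follows from $\lceil(L-1)/3\rceil=\lfloor(L+1)/3\rfloor$.

For sharpness with $r\ge1$, take the line graph of the undirected example in Theorem 3(3), with $h=L-1$. Add two terminals, adjacent respectively to the edges at $s$ and the edges at $t$. Every route of the example is the interior of a path between the new terminals with at most $L$ edges. The interior of every such path contains a route. Both the packing number and the cut number are therefore preserved. ∎

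Combining Theorem 3 with Proposition 1 and (1) answers the question of the introduction.

**Corollary 2 (Ceiling on recovery).** *Put $q=\lceil h/3\rceil$ under a limit of $h$ hops, and $q=\lceil h/2\rceil$ under a real latency limit. Every connector graph satisfies*

$$
\left\lceil\frac\nu2\right\rceil\le\kappa\le\beta\le\left\lceil\frac{q\nu}2\right\rceil .
$$

*For every $\nu\ge1$, and every hop limit or nonintegral latency limit, some graph has $\beta=\lceil q\nu/2\rceil$ and $\kappa\le\nu$.*

**Design consequence.** Under a limit of $h$ hops, overlap and better decoding together can multiply the disjoint-route budget by at most $\lceil h/3\rceil$. This factor is attained whenever $\nu$ is even. It equals $1$ through three hops, $2$ through six hops, and $3$ through nine hops. On the extremal graphs with large $h$, almost all of the gain requires replacing the median by a decoder that uses route incidence.

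## 7 Computation and Route Planning

Theorem 3 also gives a planning criterion. If some $h$-hop route survives the deletion of any $\lceil h/3\rceil(r-1)$ edges, then $r$ edge-disjoint $h$-hop routes exist. The examples show that no smaller number of deletions gives this guarantee.

The lanes and the cut in Theorem 2 form a short witness. One shortest-path computation checks the cut, and the lanes are checked directly. A witness with $r$ lanes proves $r\le\nu\le\tau\le qr$. The fixed-point argument shows that a witness always exists, but we do not know how to find one in polynomial time. Maximizing the number of node-disjoint short paths exactly is NP-hard for $L\ge5$ (Itai, Perl, and Shiloach, 1982).

## 8 Scope and Ethical Considerations

The recovery statements concern the path-output model, in which contaminated routes may return unrelated values and only final outputs are observed. The decoder in Proposition 1 is not claimed to be efficient. The graph theorems do not depend on this model.

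The factors are sharp for the optimal budget $\beta$. They also bound the median budget $\kappa$, but we do not determine the largest ratio of $\kappa$ to $\nu$. Each theorem imposes one additive limit, so simultaneous hop, latency, and quality limits are not covered. The work is mathematical and uses no data or deployed models.

## 9 Conclusion

A hop limit separates the number of disjoint routes from the number of corruptions a graph can withstand. One equilibrium schedule bounds this separation by $\lceil h/3\rceil$ for hops and by $\lceil h/2\rceil$ for real latencies, and simple chains attain both factors. This fixes how far the disjoint-route certificate of CertBind can be improved under either limit. It also gives the exact constant in Menger's theorem for paths of bounded length.
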